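# THE OPTIMAL ORDER OF STATIONARY FORWARD-BACKWARD ALGORITHMS FOR A STRONGLY CONVEX SUM WITH A NONCONVEX SMOOTH TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization, in Hilbert spaces, of a $\mu$-strongly convex sum $\Phi+\Psi$, where $\Phi$ is convex and $\Psi$ has an $L_\Psi$-Lipschitz gradient but need not be convex. A forward-backward algorithm is called stationary if each iteration uses one gradient, one proximal step, and fixed linear combinations of finitely many stored vectors. We prove that, in the worst case over spaces, problems and initial states, the best linear rate $\rho$ of such algorithms satisfies $1-\rho\asymp\kappa^{-2/3}$, where $\kappa=L_\Psi/\mu\ge1$. This order is attained by an extrapolated form of the inertial algorithm of Attouch, Peypouquet and Redont, with an unusually short step. If $\nabla\Phi$ is Lipschitz continuous with constant $L_\Phi\ge L_\Psi$, the optimal order is $\max\{\kappa^{-2/3},(\mu/L_\Phi)^{1/2}\}$. Since coefficients of period two give the order $\kappa^{-1/2}$, stationarity can cost a power of the condition number, however large the memory is.

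**Key words:** Inertial forward-backward algorithm, Nonconvex splitting, Stationary algorithm, Lower complexity bound

**MSC2020:** 90C25, 90C60, 65K05, 93D09

## Introduction

Inertia is the cheapest way to speed up a forward-backward algorithm, since it only adds linear combinations of vectors that have already been computed. In this paper we determine how much constant inertial terms can achieve when the objective is strongly convex but its smooth part is not assumed convex.

Let $H$ be a real Hilbert space, and let $\Theta=\Phi+\Psi$, where $\Phi$ is proper, lower semicontinuous and convex, and $\nabla\Psi$ is $L_\Psi$-Lipschitz continuous. Attouch, Peypouquet and Redont [4] introduced the algorithm

$$
\text{(IFB)}\qquad
\begin{cases}
u_{k+1}=\operatorname{prox}_{\lambda\Phi}\big((1-\lambda a)u_k+\lambda b y_k\big),\\
(1+\lambda b)\,y_{k+1}=y_k+\lambda a u_{k+1}-\lambda\nabla\Psi(u_{k+1}),
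\end{cases}
$$

and analyzed it for $a,b>0$ and

$$
0<\lambda<\min\Big\{\frac1a,\frac{2(a+b)}{bL_\Psi}\Big\}. \tag{1}
$$

A distinctive feature of their analysis is that it needs the convexity of $\Theta$, but not that of $\Psi$. They also experimented with an extrapolated version, called FIFB, for which they gave no convergence result.

This suggests the following question. Keep the cost of (IFB), namely one gradient and one proximal step per iteration, and keep constant coefficients. Allow any number of auxiliary variables and any choice of the two evaluation points. *How fast can such an algorithm be if $\Theta$ is $\mu$-strongly convex and $\Psi$ may be nonconvex?*

Write $\kappa=L_\Psi/\mu$. For convex $\Psi$ the answer is known: of order $\sqrt\kappa$ iterations are needed to divide the error by a fixed factor [12], and constant coefficients suffice. One may use FISTA [7] with constant extrapolation, see [5]. For strongly convex $\Psi$, the stationary method of Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [16] even attains the exact optimal asymptotic rate. FISTA-type methods for nonconvex problems, such as [10], recover their accelerated bounds when $\Psi$ itself is convex.

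When only the sum is strongly convex, the order $\sqrt\kappa$ is still available with two gradients per iteration. One combines Tseng's step [15] with the accelerated proximal extragradient method of Monteiro and Svaiter [11], in the strongly convex form of [1, 6].

We prove that, for stationary algorithms with one gradient and one proximal step, the optimal order is $\kappa^{2/3}$. The worst case is taken over all spaces, problems and initial states. More generally, if $\nabla\Phi$ is $L_\Phi$-Lipschitz continuous, with $L_\Psi\le L_\Phi\le+\infty$, the optimal order is

$$
\chi=\min\Big\{\Big(\frac{L_\Psi}{\mu}\Big)^{2/3},\ \Big(\frac{L_\Phi}{\mu}\Big)^{1/2}\Big\}. \tag{2}
$$

The second term is the complexity of Nesterov's explicit method applied to $\Theta$. Thus a stationary algorithm gains at most a constant factor from treating $\Phi$ implicitly, as long as $L_\Phi\le\kappa^{1/3}L_\Psi$.

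The description of an algorithm as a linear system in feedback with its oracles follows Lessard, Recht and Packard [9]. The lower bounds for stationary algorithms in [2, 18] concern quadratic problems. There the order $\sqrt\kappa$ is attained and periodic coefficients bring no improvement, see [18]. Goujaud, Taylor and Dieuleveut [8] used cycles to show that no tuning of the heavy ball method is accelerated. Pokutta and Stellato [13] used contracting spirals to find the asymptotic rate of Nesterov's method.

Our slow trajectories are self-similar as well. We also borrow the classical device of activating one new coordinate per iteration [12], and the interpolation inequalities of [14]. The new point is a construction that applies to every stationary algorithm. To our knowledge, neither the order (2) nor the resulting gap between constant and two-periodic coefficients appears in the literature.

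Section 1 specifies the problems and the algorithms. Section 2 proves the lower bound, Theorem 1. Section 3 shows that it is attained up to a constant factor. Section 4 deals with periodic coefficients and with finite-dimensional spaces.

## 1. Standing hypotheses

Fix $0<\mu\le L_\Psi\le L_\Phi\le+\infty$, with $L_\Psi$ finite. Set $\kappa=L_\Psi/\mu$ and define $\chi$ by (2).

**Hypothesis H:**

- $\mathbf H_\Phi$: $\Phi:H\to\mathbb R\cup\{+\infty\}$ is convex, proper and lower semicontinuous. If $L_\Phi<+\infty$, it has an $L_\Phi$-Lipschitz gradient.
- $\mathbf H_\Psi$: $\Psi:H\to\mathbb R$ has an $L_\Psi$-Lipschitz gradient.
- $\mathbf H_\Theta$: $\Theta-\frac\mu2\|\cdot\|^2$ is convex, where $\Theta=\Phi+\Psi$.

We denote the minimizer of $\Theta$ by $\bar u$. A comparison of directional derivatives gives $\partial\Theta=\partial\Phi+\nabla\Psi$.

A *stationary algorithm* $\mathcal A$ has a state $z_k\in H^m$, for some integer $m\geq1$, and reads

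$$
\begin{cases}
v_k=c\,z_k,\\
u_k=\operatorname{prox}_{\lambda\Phi}\big(c'z_k+c_0\nabla\Psi(v_k)\big),\\
z_{k+1}=Az_k+b_1\nabla\Psi(v_k)+b_2u_k.
\end{cases} \tag{3}
$$

Here $\lambda>0$, $c_0\in\mathbb R$, $A$ is a real $m\times m$ matrix, $c,c'$ are real rows, and $b_1,b_2$ are real columns. All these data, including $m$, may depend on $(\mu,L_\Psi,L_\Phi)$ in any way. The *rate* of the algorithm is

$$
\rho(\mathcal A)=\sup\ \limsup_{k\to+\infty}\|u_k-\bar u\|^{1/k}, \tag{4}
$$

where the supremum runs over all $H$, all $(\Phi,\Psi)$ satisfying **H**, and all $z_0\in H^m$.

Let us comment on these definitions.

First, only the sequence $(u_k)$ enters (4), and no uniform multiplicative constant is required. A lower bound on (4) therefore also applies to the usual notion of global exponential stability of the state.

Next, algorithms that perform the backward step first are covered, by moving the boundary between two iterations. For instance, (IFB) has the form (3) with state $(u_k,y_{k-1})$. So do FISTA and FIFB with a constant extrapolation coefficient, with suitable states.

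Finally, under (1) the rate of (IFB) is at least $1-4/\kappa$. To see this, take $\Phi=0$ and $\Psi(x)=\mu x^2/2$ on $\mathbb R$. The iteration is then linear, with characteristic polynomial

$$
t^2-(1+\beta-s\mu)t+\beta,\qquad \beta=\frac{1-a\lambda}{1+b\lambda},\quad s=\frac{b\lambda^2}{1+b\lambda}.
$$

Condition (1) says that $\beta>0$ and $sL_\Psi<2(1-\beta)$. If the roots satisfy $|t_2|\le|t_1|<1$, then

$$
(1-|t_1|)(1-|t_2|)\le s\mu<\frac{2(1-|t_1t_2|)}{\kappa}\le\frac{4(1-|t_2|)}{\kappa},
$$

so that $|t_1|>1-4/\kappa$.

## 2. A lower bound for all stationary algorithms

This section establishes the following result.

**Theorem 1.** *Every stationary algorithm satisfies*

$$
\rho(\mathcal A)\ge1-\frac{4\cdot10^4}{\chi}.
$$

*This remains true if the supremum in* (4) *is restricted to problems in which $\Psi$ is concave and $\Phi$ has a Lipschitz gradient.*

We first outline the argument. Assuming that the algorithm is faster, we build a trajectory whose distance to $\bar u$ is multiplied by exactly $1-\varepsilon$ at each step. Its coordinates are delayed copies of a scalar motion pushed by a moving obstacle. When the iterate has norm $1$, consecutive iterates are at least $\varepsilon$ apart, and the motion is compatible with a convex objective after a correction of the gradient of size $O(\varepsilon^{-1/2})$. Such corrections can be placed in $\Psi$ at the price of a curvature $O(\varepsilon^{-3/2})$, which explains the exponent $2/3$.

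The algorithm might detect the correction by evaluating $\nabla\Psi$ near an iterate. Along our trajectory, stationarity forces this to happen with a fixed delay. We then use a second trajectory, adapted to that delay.

### 2.1. Reduction to a linear system

By rescaling the functions and the coefficients of the algorithm, we may take $\mu=1$. Let $\rho$ be the restricted supremum in Theorem 1. Throughout Section 2 we assume, for a contradiction, that

$$
1-\rho>4\cdot10^4/\chi. \tag{5}
$$

In particular, $\chi>4\cdot 10^4$. Set $\ell=\chi^{3/2}/10$ and $M=\chi^2/10$.

A pair $(h,W)$ of real functions on a Hilbert space is *admissible* if $h$ is convex, $\nabla h$ is $2M$-Lipschitz, and $\nabla W$ is $\ell$-Lipschitz. To such a pair we associate

$$
\Psi=W-\frac\ell2\|\cdot\|^2,\qquad
\Phi=h-W+\frac{1+\ell}2\|\cdot\|^2,\qquad
\Theta=h+\frac12\|\cdot\|^2.
$$

Then $\Psi$ is concave and $\Phi$ is convex. Hypothesis **H** holds because $2\ell\le L_\Psi$ and $1+2\ell+2M\le\chi^2\le L_\Phi$.

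Introduce

$$
\pi_k=\nabla W(v_k),\qquad \gamma_k=\nabla h(u_k)-u_k-\nabla W(u_k), \tag{6}
$$

so that $\nabla\Psi(v_k)=\pi_k-\ell v_k$ and $\nabla\Phi(u_k)=\gamma_k+(2+\ell)u_k$. Since $u=\operatorname{prox}_{\lambda\Phi}(w)$ means $w=u+\lambda\nabla\Phi(u)$, algorithm (3) is equivalent to (6) together with a linear system

$$
v_k=cz_k,\qquad u_k=ez_k+e_0\pi_k-\sigma\gamma_k,\qquad
z_{k+1}=Bz_k+b_\pi\pi_k+b_\gamma\gamma_k. \tag{7}
$$

Its coefficients are real and do not depend on $(h,W)$, and $\sigma=\lambda/(1+\lambda(2+\ell))>0$. By the definition of $\rho$, we have the following property.

**(R)** *If a solution of* (7) *satisfies* (6) *for an admissible pair, then $\limsup_k\|u_k-\bar u\|^{1/k}\le\rho$.*

The subspace $\{z\in\mathbb R^m: cB^kz=eB^kz=0\text{ for all }k\ge0\}$ is invariant under $B$, and we pass to the quotient by it. Every solution of the quotient system lifts to a solution with the same $(u_k,v_k,\pi_k,\gamma_k)$, so (R) is preserved. We may therefore assume that no complex eigenvector of $B$ is annihilated by both $c$ and $e$.

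By (5), we can choose $\varepsilon\in\big(10^4/\chi,(1-\rho)/4\big)$ such that $r=1-\varepsilon$ is not the modulus of an eigenvalue of $B$. Then

$$
\rho<r,\qquad \varepsilon\le\tfrac14,\qquad \ell\ge10^5\varepsilon^{-3/2},\qquad M\ge10^3\varepsilon^{-2}. \tag{8}
$$

### 2.2. Local perturbations and stability

The function $W$ will be supplied by the next lemma. Balls are open.

**Lemma 2.** *Let $(x_i)$, $(\eta_i)$ be countable families in a Hilbert space, and let $R_i>0$ satisfy $\sum_iR_i<+\infty$. Assume that the balls $\mathbb B(x_i,2R_i)$ are pairwise disjoint and that $16\|\eta_i\|\le\ell R_i$. Then there is a function $W$ whose gradient is $\ell$-Lipschitz, equals $\eta_i$ on $\mathbb B(x_i,R_i)$, and vanishes outside $\bigcup_i\mathbb B(x_i,2R_i)$.*

*Proof.* Let $\omega=1$ on $[0,1]$, $\omega=0$ on $[2,+\infty)$, and $\omega(1+t)=1-10t^3+15t^4-6t^5$ for $t\in[0,1]$. This function is $C^2$, with $|\omega'|\le2$ and $|\omega''|\le6$. Put

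$$
W_i(x)=\omega\big(\|x-x_i\|/R_i\big)\,\langle\eta_i,x-x_i\rangle.
$$

At $x=x_i+tR_in$, with $\|n\|=1$ and $t>0$, we have

$$
R_i\nabla^2W_i=\omega'(t)(n\otimes\eta_i+\eta_i\otimes n)
+\langle\eta_i,n\rangle\big[t\omega''(t)\,n\otimes n+\omega'(t)(I-n\otimes n)\big].
$$

Hence $\|\nabla^2W_i\|\le16\|\eta_i\|/R_i\le\ell$. The balls being disjoint, every finite sum of the $W_i$ has an $\ell$-Lipschitz gradient. The series $\sum W_i$ and $\sum\nabla W_i$ converge uniformly, and we take $W=\sum W_i$. ■

When $z_0=0$, system (7) gives

$$
u_k=-\sum_{j=0}^k\big(K_j\gamma_{k-j}+K_j'\pi_{k-j}\big), \tag{9}
$$

where $K_0=\sigma$, $K'_0=-e_0$, and $K_j=-eB^{j-1}b_\gamma$, $K'_j=-eB^{j-1}b_\pi$ for $j\ge1$.

**Proposition 3.** *We have $\sum_jK_j=\sum_jK_j'=\frac12$, and the spectral radius of $B$ is less than $r$.*

*Proof.* Apply (R) on $\mathbb R$ with $h(x)=x^2/2$ and $W=0$. Then $\gamma_k=\pi_k=0$, and so

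$$
\limsup_k|eB^kz|^{1/k}\le\rho\quad\text{for every }z. \tag{10}
$$

Now take $h(x)=x^2/2+x$, for which $\bar u=-1/2$. The choice $W=0$ gives $(\gamma_k,\pi_k)=(1,0)$, and the choice $W(x)=x$ gives $(\gamma_k,\pi_k)=(0,1)$. The first assertion follows from (9) and (R).

By (10), the function $K(\zeta)=\sum_jK_j\zeta^{-j}$ is holomorphic for $|\zeta|>\rho$, including at infinity. Since $K(1)=1/2$, the maximum principle provides $\zeta$ with $|\zeta|=r$ and $|K(\zeta)|\ge1/2$. This $\zeta$ is not an eigenvalue of $B$. By analytic continuation, $K(\zeta)=\sigma-e(\zeta I-B)^{-1}b_\gamma$. Set

$$
\hat z=-K(\zeta)^{-1}(\zeta I-B)^{-1}b_\gamma,\qquad a_0=c\hat z.
$$

Suppose that $Bz^*=\beta z^*$ with $z^*\ne0$ and $|\beta|>r$. Then $ez^*=0$ by (10), so we may normalize $cz^*=1$. In $\mathbb C^2$, seen as a real Hilbert space, system (7) has the solution

$$
z_k=(\zeta^k\hat z,\ a_0\beta^kz^*),\qquad \pi_k=0,\qquad \gamma_k=\big(-\zeta^k/K(\zeta),\,0\big),
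$$

for which $u_k=(\zeta^k,0)$ and $v_k=(a_0\zeta^k,a_0\beta^k)$. For all $j,k\ge0$,

$$
\|v_j-u_k\|\ge\max\{r^k-|a_0|r^j,\ |a_0|r^j\}\ge r^k/2.
$$

Moreover, $\|u_j-u_k\|\ge\varepsilon r^k$ for $j>k$, and $\|\gamma_k\|\le2r^k$.

Apply Lemma 2 with centers $u_k$, slopes $-\gamma_k$ and radii $\varepsilon r^k/4$. It gives $W$ with $\nabla W(u_k)=-\gamma_k$ and $\nabla W(v_k)=0$. Thus (6) holds with $h=\frac12\|\cdot\|^2$. Here $\bar u=0$ and $\|u_k\|=r^k$, which contradicts (R). ■

### 2.3. Self-similar trajectories

Let $\mathcal X$ be the Hilbert space of real sequences $X=(X_j)_{j\in\mathbb Z}$ such that

$$
\|X\|^2=\sum_{j\in\mathbb Z}r^{-2j}X_j^2<+\infty.
$$

The shift $(TX)_j=X_{j+1}$ is invertible, and $\|TX\|=r\|X\|$. Consequently, for $n\in\mathbb Z$,

$$
2\langle X,T^nX-X\rangle=(r^{2n}-1)\|X\|^2-\|T^nX-X\|^2. \tag{11}
$$

A *signal* is a real solution $(Z_j,U_j,V_j,\Gamma_j,\Pi_j)_{j\in\mathbb Z}$ of (7) that vanishes for $j<0$ and has all its components in $\mathcal X$. It generates the $\mathcal X$-valued solution

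$$
(z_k,u_k,v_k,\gamma_k,\pi_k)=(T^kZ,T^kU,T^kV,T^k\Gamma,T^k\Pi),\qquad k\ge0. \tag{12}
$$

In the same way, a pair of signals generates a solution in $\mathcal X\times\mathcal X$, on which $T$ acts componentwise.

A vector $E$ is a *correction* of a signal, or of a pair of signals, if $G=\Gamma+U+E$ satisfies, for some $f\in\mathbb R$,

$$
\langle G,T^nU-U\rangle+\frac1{4M}\|T^nG-G\|^2\le f\,(r^{2n}-1)\qquad\text{for all }n\in\mathbb Z. \tag{13}
$$

This property is preserved when the signal and $E$ are multiplied by the same scalar. If $E$ and $E'$ are corrections of two signals, then $(E,E')$ is a correction of the pair.

**Lemma 4.** *Let $E$ be a correction of a signal, or of a pair of signals, with $U\ne0$. Then no function $W$ with $\ell$-Lipschitz gradient satisfies*

$$
\nabla W(T^kU)=T^kE\quad\text{and}\quad\nabla W(T^kV)=T^k\Pi\qquad\text{for all }k\ge0. \tag{14}
$$

*Proof.* Put $Y=U-G/(2M)$. By (11) and (13), there is $f'\in\mathbb R$ such that $\langle G,T^nY-Y\rangle\le f'(r^{2n}-1)$ for all $n$. The function

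$$
h_0(x)=\sup_{k\ge0}\big\{f'r^{2k}+\langle T^kG,x-T^kY\rangle\big\}
$$

is convex and continuous. At $x=T^jY$, its $k$-th term equals $r^{2k}\big(f'+\langle G,T^{j-k}Y-Y\rangle\big)$. This is at most $f'r^{2j}$, with equality for $k=j$. Hence $T^jG\in\partial h_0(T^jY)$.

The Moreau envelope $h(x)=\min_y\{h_0(y)+M\|x-y\|^2\}$ is convex, has a $2M$-Lipschitz gradient, and satisfies $\nabla h(T^jU)=T^jG$. Letting $j\to+\infty$ gives $\nabla h(0)=0$.

If $W$ satisfied (14), the solution (12) would satisfy (6) for the admissible pair $(h,W)$. We would have $\bar u=0$ and $\|u_k\|=r^k\|U\|$, contrary to (R). ■

### 2.4. Signals driven by a moving obstacle

We need two kinds of signals. The correction of the first is meant to remain unseen by the forward steps. The correction of the second is seen with a prescribed delay.

**Proposition 5.**

i) *There is a signal with $\Pi=0$ and $\|U\|\ge1$, having a correction with $\|E\|\le288\,\varepsilon^{-1/2}$. Moreover, either $E=0$, or $\|T^nV-U\|\ge3\varepsilon$ for every $n\le0$.*

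ii) *For each integer $d\ge1$, there is a signal with $\|U\|=1$ for which $E=T^d\Pi$ is a correction, and $\|E\|\le2\varepsilon^{-1/2}$.*

*Proof.* **The obstacle.** Define

$$
P(t)=12(1-t)(2t-1),\qquad t_j=r^{j+1},\qquad O_j=\max\{P(t_j),0\}\quad(j\in\mathbb Z).
$$

The sequence $O$ has finite support, contained in $\{j\ge0\}$, and $O_0=12\varepsilon(1-2\varepsilon)\ge6\varepsilon$. Since $r\ge3/4$, some $t_j$ lies in $[5/8,5/6]$. Therefore $\max_jO_j\ge9/8$.

If $O_j=0$, then $O_j-O_{j+n}\le0$. If $O_j>0$, then $1/2<t_j<1$ and

$$
O_j-O_{j+n}\le P(t_j)-P(r^nt_j)=(24t_j^2-18t_j)(r^{2n}-1)+18t_j(r^n-1)^2. \tag{15}
$$

In that case we also have $r^{-2j}t_j=r^2/t_j\le2$.

**The signals.** For i), take $\Pi=0$; the value of $d$ is then irrelevant. For ii), take $\Pi_d=MO_0$ and $\Pi_j=0$ for $j\ne d$. In both cases, start from $Z_0=0$ and solve (7) with the feedback

$$
\Gamma_j=N_j-\Pi_{j+d},\qquad\text{where }N_j=M(U_j+O_j)^+. \tag{16}
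$$

Given $Z_j$, this amounts to

$$
U_j+\sigma M(U_j+O_j)^+=eZ_j+e_0\Pi_j+\sigma\Pi_{j+d}, \tag{17}
$$

which has a unique solution $U_j$. Extend all the sequences by zero to $j<0$. Then (7) and (16) hold on $\mathbb Z$.

For large $j$ we have $\Pi_j=0$ and $\Gamma_j=MU_j^+$. This is (6) for the admissible pair $h(x)=\frac12x^2+\frac M2(x^+)^2$, $W=0$, whose minimizer is $0$. By (R), the sequences $U$, $N$ and $\Gamma$ are $O(r_1^j)$ for some $r_1<r$. By Proposition 3, so are $Z$ and $V$, after increasing $r_1<r$ if necessary. We have thus defined a signal.

Let $S=\sum_jN_j=\sum_j(\Gamma_j+\Pi_j)$. Summing (9) gives $\sum_jU_j=-S/2$. By the Cauchy-Schwarz inequality,

$$
S\le2(1-r^2)^{-1/2}\|U\|\le2\varepsilon^{-1/2}\|U\|. \tag{18}
$$

It follows that $\|U\|\ge1$. Otherwise, at an index where $O_j\ge9/8$, we would get $M/8\le N_j\le S\le2\varepsilon^{-1/2}$, contrary to (8).

**The correction.** Fix $n\in\mathbb Z$ and write $\Delta X=T^nX-X$. The constants $f_1,f_2,f_3$ below do not depend on $n$.

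The sequence $Y=U-N/M$ satisfies $Y_j\le-O_j$, with equality whenever $N_j>0$. Hence, by (15),

$$
\langle N,\Delta Y\rangle\le\sum_jr^{-2j}N_j(O_j-O_{j+n})\le f_1(r^{2n}-1)+36S(r^n-1)^2.
$$

Applying (11) to $N$, we obtain

$$
\langle N,\Delta U\rangle+\frac1{2M}\|\Delta N\|^2\le f_2(r^{2n}-1)+36S(r^n-1)^2. \tag{19}
$$

Set $\nu=\max\{1,144S/\|U\|^2\}$. By (18) and (8), $\nu\le288\varepsilon^{-1/2}\le M/2$. For $G=N+\nu U$, relations (11) and (19) give

$$
\begin{aligned}
\langle G,\Delta U\rangle+\frac{\|\Delta G\|^2}{4M}
&\le\langle N,\Delta U\rangle+\frac{\|\Delta N\|^2}{2M}+\nu\langle U,\Delta U\rangle+\frac{\nu^2}{2M}\|\Delta U\|^2\\
&\le f_3(r^{2n}-1)+36S(r^n-1)^2-\frac\nu4\|\Delta U\|^2.
\end{aligned}
$$

Since $\|\Delta U\|\ge|r^n-1|\,\|U\|$, the last two terms have a nonpositive sum. So (13) holds, and

$$
E=G-\Gamma-U=T^d\Pi+(\nu-1)U
$$

is a correction. Furthermore, if $N_0\ge3M\varepsilon$, then (18) gives $144S/\|U\|^2\le576/(\varepsilon S)\le192/(M\varepsilon^2)<1$. Thus

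$$
N_0\ge3M\varepsilon\quad\Longrightarrow\quad\nu=1. \tag{20}
$$

**Conclusion for i).** Here $\|E\|=(\nu-1)\|U\|\le144S/\|U\|\le288\varepsilon^{-1/2}$. If $E\ne0$, then (20) gives $U_0+O_0<3\varepsilon$, whence $U_0<-3\varepsilon$. For $n\le0$ we have $V_n=0$, because $Z_n=0$. Therefore $\|T^nV-U\|\ge|V_n-U_0|\ge3\varepsilon$.

**Conclusion for ii).** Since $d\ge1$, we have $\Pi_0=0$, and the solution of (17) for $j=0$ is $U_0=0$. Hence $N_0=MO_0\ge6M\varepsilon$. By (20), $E=T^d\Pi$, and $\|E\|=N_0\le S\le2\varepsilon^{-1/2}\|U\|$. It remains to divide the signal by $\|U\|$. ■

### 2.5. Proof of Theorem 1

We construct a function $W$ forbidden by Lemma 4. In each application of Lemma 2 below, the slopes of index $k$ have norm at most $300\varepsilon^{-1/2}r^k$, and the radii are at least $\varepsilon r^k/16$. The condition $16\|\eta_i\|\le\ell R_i$ then follows from (8), so only the positions of the balls need checking.

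Let $(Z,U,V,\Gamma,0)$ and $E$ be given by Proposition 5 i). If $E=0$, then $W=0$ satisfies (14), and we are done. Assume that $E\neq0$. We shall use the fact that

$$
\|T^kX-T^jX\|\ge\varepsilon r^k\qquad\text{whenever }\|X\|\ge1\text{ and }j>k. \tag{21}
$$

**Case i): $\|T^nV-U\|\ge\varepsilon/4$ for all $n\in\mathbb Z$.** Take centers $T^kU$, slopes $T^kE$ and radii $R_k=\varepsilon r^k/8$, for $k\ge0$. The balls of radius $2R_k$ are disjoint by (21), and they contain none of the points $T^jV$. Lemma 2 gives (14).

If Case i) fails, there is $d\in\mathbb Z$ such that

$$
\|T^dV-U\|<\varepsilon/4. \tag{22}
$$

By Proposition 5 i), $d\ge1$. Let $(Z',U',V',\Gamma',\Pi')$ and $E'=T^d\Pi'$ be given by Proposition 5 ii) for this $d$.

**Case ii):** (22) **holds and $\|T^dV'-U'\|<\varepsilon/4$.** We use the second signal alone. Take centers $T^kU'$, slopes $T^kE'$ and radii $R_k=\varepsilon r^k/4$, for $k\ge-d$. The balls of radius $2R_k$ are disjoint by (21). For $k\ge0$, the point $T^kV'$ lies in $\mathbb B(T^{k-d}U',R_{k-d})$. Hence

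$$
\nabla W(T^kV')=T^{k-d}E'=T^k\Pi',
$$

and (14) holds for the second signal.

**Case iii):** (22) **holds and $\|T^dV'-U'\|\ge\varepsilon/4$.** We use the pair of signals, with correction $(E,E')$. For each $k\ge-d$, take $R_k=\varepsilon r^k/16$ and the two centers

$$
T^k(U,U')\ \text{ with slope }T^k(E,E'),\qquad
T^{k+d}(V,V')\ \text{ with slope }T^k(0,E').
$$

The second components show that these two centers are at least $\varepsilon r^k/4=4R_k$ apart. Centers of indices $k<j$ have first components $T^kX$ and $T^jY$, with $X,Y\in\{U,T^dV\}$. By (22),

$$
\|T^kX-T^jY\|\ge r^k\Big[\|U\|-\frac\varepsilon4-r\Big(\|U\|+\frac\varepsilon4\Big)\Big]\ge\frac\varepsilon2r^k.
$$

So all the balls of radius $2R_k$ are disjoint. Since $T^k(0,E')=T^{k+d}(0,\Pi')$, Lemma 2 gives (14) for the pair.

Each case contradicts Lemma 4. Hence (5) is false. ■

## 3. Algorithms attaining the bound

The lower bound is matched by algorithms with very little memory. Given $y_{-1},y_0\in H$, consider

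$$
\begin{cases}
w_k=y_k+\theta(y_k-y_{k-1}),\\
u_k=\operatorname{prox}_{\lambda\Phi}(w_k),\\
y_{k+1}=w_k-s\Big(\dfrac{w_k-u_k}\lambda+\nabla\Psi(u_k)\Big).
\end{cases} \tag{23}
$$

This is a stationary algorithm, with state $(u_{k-1},w_{k-1},y_{k-1})$.

For $s=\lambda/2$ and $\theta=0$, it is (IFB) with $a=b=1/\lambda$, a limiting case of the constraint $\lambda<1/a$ in (1). For $s=\lambda/2$ and $\theta>0$, it is the corresponding FIFB of [4], with Nesterov's sequence replaced by a constant. A related backward-forward method is analyzed in [17] for convex $\Psi$.

**Theorem 6.** *The infimum of the rates of all stationary algorithms satisfies*

$$
\frac1{50\chi}\ \le\ 1-\inf_{\mathcal A}\rho(\mathcal A)\ \le\ \frac{4\cdot10^4}{\chi}.
$$

*The left-hand inequality is achieved by an algorithm of the form* (23).

This follows from Theorem 1 and from Propositions 7 and 8 below.

Set $\bar p=\nabla\Psi(\bar u)$ and $\bar y=\bar u-\lambda\bar p$. Replace $\Phi$ and $\Psi$ by $\Phi(\bar u+\cdot)+\langle\bar p,\cdot\rangle$ and $\Psi(\bar u+\cdot)-\langle\bar p,\cdot\rangle$, subtract $\bar u$ from $u_k$, and subtract $\bar y$ from $y_k$ and $w_k$. This preserves **H** and (23). In both proofs we may therefore assume that $\bar u=0$, $\nabla\Psi(0)=0$ and $\Theta(0)=0$. In particular, $\operatorname{prox}_{\lambda\Phi}(0)=0$.

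### 3.1. The general case

**Proposition 7.** *Let Hypothesis* **H** *hold, and take*

$$
\lambda=\frac1{8\kappa^{1/3}L_\Psi},\qquad s=\frac\lambda2,\qquad\theta=1-\frac1{4\kappa^{2/3}}.
$$

*Then the rate of* (23) *is at most $1-\kappa^{-2/3}/50$. If $y_{-1}=y_0$, then for all $k\ge0$,*

$$
\Theta(u_k)-\min\Theta\le\frac4\lambda\|y_0-\bar y\|^2\Big(1+\frac1{20\kappa^{2/3}}\Big)^{-k}.
$$

*Proof.* Put $\alpha=1-\theta\le1/4$ and $\delta=\lambda L_\Psi\le1/8$. The parameters satisfy $s\mu=\alpha^2$ and $16\delta^2=\alpha$. Define

$$
F_k=s\Theta(u_k),\quad g_k=w_k-y_{k+1},\quad p_k=\lambda\nabla\Psi(u_k),\quad m_k=y_{k+1}-y_k,\quad q_k=y_{k+1}-\theta y_k.
$$

Then $g_k\in s\,\partial\Theta(u_k)$, and

$$
y_{k+1}=u_k+g_k-p_k,\qquad m_k+g_k=\theta m_{k-1},\qquad q_k+g_k=q_{k-1}. \tag{24}
$$

Let $k\ge1$. The first relation in (24) gives

$$
\begin{aligned}
u_k-u_{k-1}&=m_k-(g_k-g_{k-1})+(p_k-p_{k-1}),\\
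u_k-\theta u_{k-1}&=q_k-(g_k-\theta g_{k-1})+(p_k-\theta p_{k-1}).
\end{aligned} \tag{25}
$$

The strong convexity of $\Theta$ yields

$$
F_k-F_{k-1}\le\langle g_k,u_k-u_{k-1}\rangle,\qquad
F_k-\theta F_{k-1}+\frac{\alpha^3}2\|u_k\|^2\le\langle g_k,u_k-\theta u_{k-1}\rangle.
$$

We insert (25) into these two inequalities and use the elementary bound

$$
2\langle g,x-(g-g')+p\rangle\le\|x+g\|^2-\|x\|^2+\|g'\|^2-\|g\|^2-\|g-g'\|^2+\|p\|^2.
$$

Adding the results, and taking (24) into account, we find

$$
\begin{aligned}
4F_k+\|m_k\|^2+\|q_k\|^2&+2\|g_k\|^2+\|g_k-g_{k-1}\|^2+\alpha^3\|u_k\|^2\\
&\le\mathcal E_{k-1}+\|p_k-p_{k-1}\|^2+\|p_k-\theta p_{k-1}\|^2,
\end{aligned} \tag{26}
$$

where the Liapunov sequence is

$$
\mathcal E_k=2(1+\theta)F_k+\theta^2\|m_k\|^2+\|q_k\|^2+(1+\theta^2)\|g_k\|^2.
$$

From $\|p_k-p_{k-1}\|\le\delta\|u_k-u_{k-1}\|$ and (25), we get

$$
\|p_k-p_{k-1}\|^2\le\Big(\frac{8\delta}7\Big)^2\big(\|m_k\|+\|g_k-g_{k-1}\|\big)^2\le\frac\alpha6\big(\|m_k\|^2+\|g_k-g_{k-1}\|^2\big).
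$$

Also, $p_k-\theta p_{k-1}=\theta(p_k-p_{k-1})+\alpha p_k$ and $\|p_k\|\le\delta\|u_k\|$. The last two terms of (26) thus add up to at most

$$
\frac\alpha2\big(\|m_k\|^2+\|g_k-g_{k-1}\|^2\big)+\frac{\alpha^3}8\|u_k\|^2.
$$

Since $1-\theta^2\ge7\alpha/4$, we deduce that $\mathcal E_k+\alpha D_k\le\mathcal E_{k-1}$, with

$$
D_k=2F_k+\|m_k\|^2+\|g_k\|^2+\tfrac78\alpha^2\|u_k\|^2.
$$

Next, the identity $q_k=\alpha(u_k-p_k)+\alpha g_k+\theta m_k$ gives

$$
\|q_k\|^2\le4\alpha^2\|u_k\|^2+\|g_k\|^2+3\|m_k\|^2.
$$

Hence $\mathcal E_k\le5D_k$ and $(1+\alpha/5)\mathcal E_k\le\mathcal E_{k-1}$. It follows that

$$
\frac{\lambda\mu}2\|u_k\|^2\le\lambda\Theta(u_k)\le\mathcal E_k\le(1+\alpha/5)^{-k}\mathcal E_0.
$$

This proves the rate, because $(1+\alpha/5)^{-1/2}\le1-\kappa^{-2/3}/50$.

Finally, let $y_{-1}=y_0$. By nonexpansiveness, $\|u_0\|$ and $\|y_0-u_0\|$ are at most $\|y_0\|$, so $\|g_0\|\le\frac9{16}\|y_0\|$. Since $F_0\le\langle g_0,u_0\rangle$, $m_0=-g_0$ and $q_0=\alpha y_0-g_0$, we obtain $\mathcal E_0\le4\|y_0\|^2$. ■

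### 3.2. The case of a smooth function $\Phi$

Here a very short proximal step serves as an evaluation of $\nabla\Phi$.

**Proposition 8.** *Let Hypothesis* **H** *hold with $L_\Phi<+\infty$. Take $s=1/(2L_\Phi)$, $\tau=\sqrt{s\mu}$ and $\theta=(1-\tau)/(1+\tau)$. If $\lambda$ is small enough, depending only on $\mu$ and $L_\Phi$, then the rate of* (23) *is at most $1-\frac13\sqrt{\mu/L_\Phi}$.*

*Proof.* The gradient of $\Theta$ is $(1/s)$-Lipschitz. For Nesterov's iteration $y_{k+1}=w_k-s\nabla\Theta(w_k)$, it is classical that the quantity

$$
Q(y_k,y_{k-1})=\Theta(y_k)+\frac\mu2\big\|y_{k-1}+\tau^{-1}(y_k-y_{k-1})\big\|^2
$$

is multiplied by at most $1-\tau$ in one step, from any pair $(y_k,y_{k-1})$; see [12, Section 2.2] and [3, Chapter 4]. The function $Q$ has a Lipschitz gradient vanishing at the origin, and it is equivalent to the squared norm of $H^2$. The constants involved depend only on $\mu$ and $L_\Phi$.

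Algorithm (23) reads $y_{k+1}=w_k-s\nabla\Theta(u_k)$. This differs from Nesterov's update by at most

$$
\|w_k-u_k\|=\lambda\|\nabla\Phi(u_k)\|\le\lambda L_\Phi\|w_k\|.
$$

For $\lambda\le1$, one step of (23) therefore multiplies $Q$ by at most $1-\tau+C\lambda$, with $C=C(\mu,L_\Phi)$. Since $\|u_k\|\le\|w_k\|$ and $\sqrt{1-\tau}<1-\frac13\sqrt{\mu/L_\Phi}$, the result follows. ■

## 4. Consequences

### 4.1. Coefficients of period two

The next proposition is a variant of the known accelerated proximal extragradient estimates [1, 6, 11], applied to Tseng's step [15]. We include its short proof to make the comparison self-contained. Let $\tau=\kappa^{-1/2}$ and $\lambda=1/L_\Psi$, and consider

$$
\begin{cases}
v_k=\dfrac{(1+\tau)u_{k-1}+\tau q_{k-1}}{1+2\tau},\qquad w_k=v_k-\lambda\nabla\Psi(v_k),\qquad u_k=\operatorname{prox}_{\lambda\Phi}(w_k),\\[2mm]
G_k=\dfrac{w_k-u_k}\lambda+\nabla\Psi(u_k),\qquad q_k=\dfrac{q_{k-1}+\tau(u_k-G_k/\mu)}{1+\tau}.
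\end{cases} \tag{27}
$$

**Proposition 9.** *Under Hypothesis* **H**, *the sequence $\mathcal E_k=\Theta(u_k)-\min\Theta+\frac\mu2\|q_k-\bar u\|^2$ satisfies $(1+\tau)\mathcal E_k\le\mathcal E_{k-1}$.*

*Proof.* We may assume that $\bar u=0$ and $\Theta(0)=0$. We have $G_k\in\partial\Theta(u_k)$ and $\|\lambda G_k-(v_k-u_k)\|\le\|v_k-u_k\|$. Hence $\langle G_k,u_k-v_k\rangle\le-\frac\lambda2\|G_k\|^2$. The strong convexity of $\Theta$ and the convexity of the squared norm give

$$
\begin{aligned}
(1+\tau)\Theta(u_k)-\Theta(u_{k-1})&\le\langle G_k,(1+\tau)u_k-u_{k-1}\rangle-\frac{\tau\mu}2\|u_k\|^2,\\
\frac\mu2\big[(1+\tau)\|q_k\|^2-\|q_{k-1}\|^2\big]&\le\frac{\tau\mu}2\|u_k\|^2-\frac{\tau\langle G_k,q_{k-1}+\tau u_k\rangle}{1+\tau}+\frac{\lambda\|G_k\|^2}{2(1+\tau)}.
\end{aligned}
$$

The right-hand sides add up to $\frac1{1+\tau}\big[(1+2\tau)\langle G_k,u_k-v_k\rangle+\frac\lambda2\|G_k\|^2\big]$, which is nonpositive. ■

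**Corollary 10.** *Let $L_\Phi\ge\kappa^{1/3}L_\Psi$. Every stationary algorithm has rate at least $1-4\cdot10^4\kappa^{-2/3}$. On the other hand, some algorithm that alternates between two iterations of the form* (3) *has rate at most $1-\kappa^{-1/2}/8$.*

*Proof.* Here $\chi=\kappa^{2/3}$, so the first claim is Theorem 1. With state $(u,q,w)$, each line of (27) is an iteration of the form (3), provided that the second line recomputes $\operatorname{prox}_{\lambda\Phi}(w_k)$. By Proposition 9, the rate per line is at most $(1+\tau)^{-1/4}\le1-\tau/8$. ■

### 4.2. Finite dimension

The space $\mathcal X$ is infinite-dimensional, but Theorem 1 also limits finite-dimensional estimates whose constants do not depend on the dimension.

**Corollary 11.** *Suppose that a stationary algorithm satisfies*

$$
\|u_k-\bar u\|\le C\rho^k\big(\|z_0\|+\|\bar u\|+\|\nabla\Psi(\bar u)\|\big)
$$

*for all $k$, all initial states and all finite-dimensional problems satisfying* **H**, *with the same $C$ and $\rho$. Then $\rho\ge1-4\cdot10^4/\chi$.*

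*Proof.* Consider a trajectory in an arbitrary Hilbert space, and fix $k$. Restrict $\Phi$ and $\Psi$ to the span of $\bar u$, $\nabla\Psi(\bar u)$, the components of $z_0$, and the vectors $u_j$, $\nabla\Psi(v_j)$ for $j\le k$. This preserves **H**, the vectors $\bar u$ and $\nabla\Psi(\bar u)$, and the iterates up to index $k$. The estimate therefore holds in every Hilbert space, and Theorem 1 applies. ■

## 5. Conclusion

For a strongly convex sum with a possibly nonconvex smooth term, the optimal worst-case complexity of stationary algorithms with one gradient and one proximal step is of order (2). For nonsmooth $\Phi$, the order is at least $\kappa$ for (IFB) under (1). A constant extrapolation brings it down to $\kappa^{2/3}$, and no further constant inertial terms can improve this order. Alternating between two sets of coefficients gives $\kappa^{1/2}$.

The following questions are not settled here:

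(1) Our numerical constants are far apart, and we do not know the sharp constant in Theorem 6.

(2) The lower bound allows arbitrary initial states and arbitrary dimension. We do not know whether it holds for every prescribed initialization rule, or in a fixed dimension.

(3) A second gradient per iteration restores the order $\kappa^{1/2}$. We do not know whether additional proximal steps, with a single gradient, can improve on $\kappa^{2/3}$.
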